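# Exact solvability of infinite-server queueing models with Markovian arrivals and Poisson catastrophes

Claude

*Autonomous unpublished manuscript*

We study when the generating function (PGF) of the number of busy servers in an infinite-server queue with marked Markovian arrivals (MMAP), bounded batches and Poisson catastrophes has an explicit formula. Let the service time distribution be analytic and non-constant on some interval. Then for almost all speeds of the arrival process and values of the argument, the transient PGF cannot be obtained by quadratures, unless the Perron root of the arrival process is a polynomial. A formula by quadratures valid for all service laws exists only for compound Poisson input. For Markov-modulated Poisson input with at least two phases and distinct rates, every non-exponential phase-type service law is excluded at every speed. For exponential service and any Markov-modulated Poisson input, we give a necessary and sufficient condition for solvability by hypergeometric functions, outside a discrete set of service rates. With distinct rates, the solvable inputs are exactly the superpositions of Poisson, two-phase and symmetric three-phase sources.

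**Key words:** marked MAP, infinite-server queue, catastrophe, exact solution, differential Galois group

**Introduction**

The M|G|∞ model is useful largely because its PGF is explicit for every service time distribution. With Markovian arrivals the PGF satisfies a linear matrix differential equation, which has been used for moments and numerical work [2,3]. Kerobyan, Covington, Kerobyan and Enakoutsa [1] derive this equation for marked arrivals and add catastrophes. Their Theorem 3 writes its solution as the exponential of the integral of the coefficient matrix. That step is justified when the coefficient matrices commute, which in general they do not. We ask whether any explicit formula can take its place.

For exponential service and Markov-modulated Poisson (MMPP) input [4], several cases have been solved. Two phases give Kummer functions [5]. A single active phase gives ${}_pF_p$ functions [6,7], and one special family of generators gives Dirichlet mixtures [7]. A symmetric three-phase model is solved, in an equivalent physical setting, in [8], where the case of more phases is left open. See [9] for a review.

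In this paper we prove the following.

- *General service.* For any service law with a non-constant analytic piece, a formula by quadratures that holds on a set of parameters of positive measure forces the Perron root of the MMAP to be a polynomial (Theorem 1). A formula for all service laws exists if and only if the input is compound Poisson (Theorem 2). So the formula of [1] fails in general, and no formula of its kind can repair it.
- *Phase-type service.* For any one non-Poisson MMPP with distinct rates, no non-exponential phase-type law is solvable by quadratures (Theorem 3).
- *Exponential service.* Here we also allow hypergeometric functions of any order, composed and integrated at will. We decide solvability for every MMPP, outside a discrete set of service rates (Theorems 4 and 5). The criterion also yields solvable on–off sources with many active and many inactive phases.

We use differential Galois theory [10], including the treatment of towers of equations in [11]. The use of differential forms in Lemma 8 follows Ax [12] and Blázquez-Sanz, Casale, Freitag and Nagloo [13]. The idea of comparing exponents at infinity with the regular polygon of a hypergeometric equation [14] is due to Fresán and Jossen [15]. Their test, for equations of order three, allows collinear exponents. In our queues the exponents are always collinear, so a further argument is needed.

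### 1. Model Description

Customers arrive according to an MMAP with finitely many $m\times m$ characteristic matrices $D_0,D_{\boldsymbol h}$. Their sum $D$ is an irreducible generator with stationary vector $\pi$, and $e$ is the column of ones. A formula for the joint PGF of all types gives one for each type, so we fix a type $r$ and put

$$D(z)=D_0+\sum_{\boldsymbol h}z^{h_r}D_{\boldsymbol h},\qquad b(t)=1-B_r(t),\qquad w=z-1,$$

where $B_r$ is the service time distribution. All characteristic matrices are multiplied by a speed $\alpha>0$. The model starts empty, with phase distribution $\pi$.

Without catastrophes, the PGF of the number of type $r$ customers at time $t$ is [1,3]

$$f(t)=\pi Y(t)e,\qquad Y'=\alpha D_tY,\quad Y(0)=I,\qquad D_t:=D(1+wb(t)).\tag{1}$$

Catastrophes form an independent Poisson process of rate $\nu\ge0$. They remove all customers and leave the phase unchanged. Conditioning on the last catastrophe gives the PGF

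$$f_\nu(t)=e^{-\nu t}f(t)+\nu\int_0^te^{-\nu u}f(u)\,du,\qquad\text{so that}\qquad f_\nu'=e^{-\nu t}f'.\tag{2}$$

A *tower* over a differential field $k$ is a sequence $k=K_0\subset\dots\subset K_n$ of differential fields of functions meromorphic on a small disc. Each step adjoins one of the following:

1. all roots of a polynomial over $K_j$;
2. a primitive of an element of $K_j$;
3. the exponential of an element of $K_j$;
4. the functions $y(\varphi),y'(\varphi),\dots$, where $\varphi\in K_j$ is non-constant and $y$ runs over the solutions of a hypergeometric equation
$$p(x\,d/dx)\,y=x\,q(x\,d/dx)\,y\tag{3}$$
with non-zero polynomials $p,q$.

Step 3 is a special case of step 4. A function of $t$ is *obtained by quadratures* if it lies in a tower over $k=\mathbb C(t,b,b',\dots)$ using steps 1–3. A function has a *closed form* if it lies in any tower over the rational functions. This class contains all ${}_pF_q$ functions and their compositions. Definite integrals with a parameter and hypergeometric series in several variables are not among its operations. By (2), $f_\nu$ has either property exactly when $f$ does.

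Each step is a Picard–Vessiot (PV) extension. Let $E/k$ be a PV extension with group $G$, and put $G_j=\mathrm{Gal}(EK_j/K_j)\subset G$. The Galois correspondence gives:

**(T)** $G_{j+1}$ is normal in $G_j$, the group $G_j/G_{j+1}$ is a quotient of $\mathrm{Gal}(K_{j+1}/K_j)$, and $G_n$ fixes $E\cap K_n$. For steps 1–3 this quotient is finite or commutative.

### 2. The counting process

Let $\mathcal A$ be the unital complex algebra generated by the coefficients of $D(z)$. Put

$$V_1=\mathcal Ae,\qquad V_0=\{v\in V_1:\pi\mathcal Av=0\},\qquad V=V_1/V_0 .$$

**Lemma 1.** The $\mathcal A$-module $V$ is irreducible. If $\dim V=1$, the type $r$ stream is compound Poisson.

**Proof.** Zero is a simple eigenvalue of $D$, so its spectral projection $e\pi$ lies in $\mathcal A$. If $v\in V_1\setminus V_0$, then $\pi uv\ne0$ for some $u\in\mathcal A$. Then $e\pi uv$ is a non-zero multiple of $e$, so $v$ generates $V_1$.

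If $\dim V=1$, the map $u\mapsto\pi ue$ is multiplicative. The joint densities of arrival times and batch sizes then factor as those of a compound Poisson process. ∎

For $z>0$ let $\theta(z)$ be the Perron root of $D(z)$, that is, its eigenvalue of largest real part. It is a simple eigenvalue and a branch of an algebraic function.

**Lemma 2.** If $\theta$ is not a polynomial, this algebraic function has a finite branch point $z_*\ne1$. The root $\theta$ is not a polynomial for:

- a non-Poisson MMPP;
- a non-Poisson phase-type renewal process;
- a MAP with single arrivals whose asymptotic variance-to-mean ratio differs from one.

**Proof.** The branch $\theta$ is holomorphic at $1$. If there is no other finite branch point, it continues to an entire algebraic function, which is a polynomial.

For single arrivals $\theta(z)=O(z)$, so a polynomial $\theta$ equals $\lambda(z-1)$. This gives variance-to-mean ratio one. For a renewal process with interarrival transform $\hat a$, the identity $z\hat a(\theta(z))=1$ then gives $\hat a(s)=\lambda/(\lambda+s)$. For an MMPP the Perron root is analytic for all real $z$, and $\theta(z)/z$ tends to the largest and the smallest arrival rate as $z\to\pm\infty$. So all rates would be equal. ∎

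### 3. Model Analysis for general service times

Suppose that $b$ is analytic on an interval $I$. It extends holomorphically to a simply connected neighbourhood $\mathcal O$ of $I$, and we consider formulas on discs in $\mathcal O$. The matrix $Y(t)$ is holomorphic in $t\in\mathcal O$ and entire in $(\alpha,w)$. Let $G$ be the Galois group of (1) over $k$.

**Lemma 3.** If $f$ is obtained by quadratures, there is a chain $F_0\subset\dots\subset F_l$, $l\ge1$, of spaces of solutions of $v'=\alpha D_tv$ such that:

- $\dim F_j/F_{j-1}=1$, and the chain has a finite $G$-orbit;
- $F_0$ and $F_l$ are $G$-invariant, $\pi F_0=0$, and $Ye\in F_l$.

**Proof.** Let $F_l$ be the span of the $G$-orbit of $Ye$, and let $F_0$ be the kernel of $v\mapsto\pi v$ on it. Then $F_l/F_0$ is the span of the conjugates of $f$.

The last term of the derived series of the identity component $G^\circ$ is connected and perfect. By (T) it lies in every $G_j$, so it fixes $f$. Being normal in $G$, it fixes all conjugates of $f$. Thus $G^\circ$ acts on $F_l/F_0$ through a solvable group, and the Lie–Kolchin theorem gives the chain. ∎

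We now make this condition uniform in the parameters. Chains of given dimensions in $\mathbb C^m$ with $\pi F_0=0$ form a projective variety $\mathbb F\subset\mathbb P(W)$, where $W=\bigotimes_j\wedge^{\dim F_j}\mathbb C^m$. A chain of solutions gives a holomorphic map $\mathcal O\to\mathbb F$, which we call a *moving chain*.

Let the orbit in Lemma 3 have $N$ elements. Their product is a $G$-invariant line. It is therefore spanned by a vector $P(t)\in\mathrm{Sym}^NW$ with entries in $\mathbb C[t,b,b',\dots]$. This ring is a countable union of finite-dimensional spaces $\mathcal E$. For all $t\in\mathcal O$:

(a) $P(t)$ is zero or a product of $N$ points of $\mathbb F$;

(b) $(P'-\alpha D_tP)\wedge P=0$, where $D_t$ acts on tensors as a derivation;

(c) if $P(t)\neq0$, the largest space of each factor contains $Y(t)e$.

Fix the dimensions, $N$ and $\mathcal E$. There are countably many such choices. Conditions (a) and (b) define an algebraic set

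$$\mathcal X\subset\{(\alpha,w)\in\mathbb C^2\}\times\mathbb P(\mathcal E\otimes\mathrm{Sym}^NW),$$

and (c) defines an analytic subset $\mathcal X^+$ of it. At every point of $\mathcal X$, the vector $P$ is proportional to a product of $N$ moving chains. To see this, factor $P$ at one point where it is non-zero, transport the factors by (1), and use (b).

**Theorem 1.** Let $b$ be analytic and non-constant on $I$, and suppose that $\theta$ is not a polynomial. Then for Lebesgue-almost all $(\alpha,z)\in(0,\infty)\times(0,1)$ and all $\nu\geq0$, the PGF $f_\nu$ is not obtained by quadratures.

**Proof.** By Remmert's proper mapping theorem, the projection of each $\mathcal X^+$ to $\mathbb C^2$ is analytic. A proper analytic subset meets $\mathbb R^2$ in a null set. So it suffices to derive a contradiction when one of these projections is all of $\mathbb C^2$.

*The limit of high speed.* Let $\mathcal B$ be the set of pairs $(w,P)$ that are limits of points $(\alpha_n,w_n,P_n)\in\mathcal X$ with $\alpha_n\to\infty$. It is algebraic, being the fibre over $\alpha=\infty$ of the closure of $\mathcal X$.

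Near a point $t$ where $P(t)\ne0$, each moving factor of $P_n$ stays in a small ball around a factor of $P(t)$. By Montel's theorem, along a subsequence the factors converge on $\mathcal O\setminus\{P=0\}$ to holomorphic maps into $\mathbb F$ whose product is $P$. Their derivatives stay locally bounded. Dividing their equation of motion by $\alpha_n$ shows that the limiting chains are invariant under $D_t$.

Call the eigenvalues of $D_t$ on the quotients $F_j/F_{j-1}$ of these chains the *diagonal values* of $P$. They are single-valued, holomorphic and locally bounded, so they extend holomorphically to $\mathcal O$.

*The Perron root is a diagonal value.* Let $w\in(-1,0)$. Take real $\alpha_n\to+\infty$ and points $(\alpha_n,w,P_n)\in\mathcal X^+$, and pass to a limit $P$. For $t\in I$ with $P(t)\ne0$, the limiting space $F_l$ contains a non-zero non-negative vector, by (c). Being invariant, it contains the Perron projection of this vector, which is the positive eigenvector of $D_t$. The space $F_0\subset\ker\pi$ does not contain that eigenvector. Hence $\theta(1+wb(t))$ is a diagonal value.

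*Continuation in $w$.* Fix $t_1\in I$ with $b(t_1)\ne0$. Let $\mathcal C$ be the irreducible algebraic curve of $\theta$, without the points above the zeros of its discriminant. A point $c\in\mathcal C$ is a germ $\theta_c$ at some $z_c$. Put $w_c=(z_c-1)/b(t_1)$. Consider the following condition on $c$: for some $(w_c,P)\in\mathcal B$, the function $\theta_c(1+w_cb(t))$ is a diagonal value of $P$ near $t_1$.

This condition is Zariski closed. Indeed, the statement "$P=0$, or a factor of $P$ has $(M-s)F_j\subset F_{j-1}$ for some $j$" is given by polynomial equations in $(P,M,s)$, homogeneous in $P$. Substitute $P(t)$, $D_t$ and $\theta_c(1+w_cb(t))$, and expand at $t_1$. The resulting equations have coefficients regular on $\mathcal C$, and projection along a projective space is closed.

The condition holds for infinitely many $c$ by the previous step, so it holds on all of $\mathcal C$. Therefore every germ $\theta_c(1+w_cb(t))$ extends holomorphically to $\mathcal O$.

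Take $z_*$ from Lemma 2 and $t_0\in I$ with $b(t_0)b'(t_0)\neq0$, and put $w=(z_*-1)/b(t_0)\ne0$. By moving $t_0$ we can ensure that $1+wb(t_1)$ is not a zero of the discriminant. Then all branches of $\theta(1+wb(t))$ are holomorphic near $t_0$. But $t\mapsto1+wb(t)$ maps a neighbourhood of $t_0$ biholomorphically onto a neighbourhood of the branch point $z_*$. This is a contradiction. ∎

The condition on $\theta$ disappears if the formula must hold for all service laws. A single law suffices as a test.

**Theorem 2.** Let $b(t)=1/\Gamma(t+2)$, and fix any $\alpha>0$, $z\in(0,1)$ and $\nu\ge0$. If $f_\nu$ is obtained by quadratures, the type $r$ stream is compound Poisson. Conversely, for compound Poisson input $f$ is an exponential of an integral of a polynomial in $b$, for every service law.

**Proof.** The converse is the classical formula for batch Poisson arrivals.

By Hölder's theorem, $t,b,b',\dots$ are algebraically independent. The Grassmannian coordinates of each $F_j(t)$ in Lemma 3 are algebraic over $k$. Suppose they depend on $b^{(n)}$, with $n\ge0$ maximal. Then their derivatives depend on $b^{(n+1)}$, which (1) forbids. So they are algebraic over $\mathbb C(t)$, and their equation of motion is a polynomial identity in $b$.

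Write $D(1+u)=D+\sum_{i\ge1}C_iu^i$. The identity says that $F_j(t)=e^{\alpha tD}F_j(0)$ and that every $C_i$ preserves $F_j(t)$. Hence each $F_j(0)$ is invariant under the Lie algebra $\mathfrak i$ generated by all $e^{-tD}C_ie^{tD}$.

The matrix $D$ normalizes $\mathfrak i$, and $De=0$, $\pi D=0$. Therefore $e\in F_l(0)$ gives $V_1\subset F_l(0)$, and $\pi F_0(0)=0$ gives $F_0(0)\cap V_1\subset V_0$. Thus $V$ is a subquotient of the $\mathfrak i$-module $F_l(0)/F_0(0)$. So $\mathfrak i$, and hence $\mathfrak i+\mathbb CD$, acts on $V$ as a solvable Lie algebra. Lie's theorem and Lemma 1 finish the proof. ∎

For an MMPP write $D(z)=Q+w\Lambda$, where $Q=D$ and $\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_m)$. To treat a fixed speed we need a rescaling lemma.

**Lemma 4.** Let $\mathcal E$ be a finite-dimensional space of entire functions. Let $u_n\not\equiv0$ be meromorphic roots of non-zero polynomials of degree at most $N$ with coefficients in $\mathcal E$. Let $t_0\in\mathbb C$ and $0\neq\varepsilon_n\to0$. Then along a subsequence there are constants $c_n$, the *scales*, such that $u_n(t_0+\varepsilon_ns)/c_n$ tends to a non-zero rational function of $s$, locally uniformly off a finite set.

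**Proof.** Use a basis of $\mathcal E$ with distinct orders of vanishing at $t_0$. Along a subsequence, each non-zero coefficient, after rescaling, has the form $a_{i,n}(p_i(s)+o(1))$ with a polynomial $p_i\ne0$.

Choose $s_1$ where no $p_i$ vanishes and all $c_n:=u_n(t_0+\varepsilon_ns_1)$ are finite and non-zero. Divide the equation for $u_n/c_n$ by $\max_i|a_{i,n}c_n^i|$ and pass to a limit. We get a non-zero polynomial equation with the root $1$ at $s_1$. By continuity, $u_n/c_n$ stays near its finite non-zero roots on compact sets avoiding the zeros of the $p_i$. Montel's theorem gives a single-valued algebraic limit, which is rational. ∎

**Theorem 3.** Let the input be an MMPP with $m\ge2$ phases and distinct rates. Let the service time be of phase type, with $b$ not a multiple of an exponential. Then for every $\alpha>0$ and $\nu\ge0$, the PGF $f_\nu$ is obtained by quadratures for at most countably many $z\in(0,1)$.

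**Proof.** Absorb $\alpha$ into $Q$ and $\Lambda$. The function $b$ is entire of exponential type. By Hadamard's theorem it has a complex zero $t_0$, of some order $d\ge1$.

Suppose the assertion fails. Each chain in Lemma 3 has a member other than $0$ and $\mathbb C^m$. Construct $\mathcal X$ for this member alone, with a Grassmannian in place of $\mathbb F$ and with $\alpha=1$. The projection of some $\mathcal X$ to the $w$-line is infinite and Zariski closed, so it is the whole line.

We therefore have moving proper non-zero subspaces $F^{(n)}(t)$ for a sequence $w_n\to\infty$. The ratios of their non-zero Plücker coordinates $\xi_I,\xi_J$ satisfy the hypothesis of Lemma 4. To get the polynomial in $u$, evaluate $P$ on the linear form $\xi_I-u\xi_J+\eta\xi$, with $\xi$ generic, and take the lowest non-zero coefficient in $\eta$.

Choose $\varepsilon_n\to0$ with $\varepsilon_nw_nb(t_0+\varepsilon_ns)\to s^d$. Divide the Plücker coordinates by one of largest scale. Along a subsequence, $F^{(n)}(t_0+\varepsilon_ns)$ tends to a rational function $F(s)$ transported by $v'=s^d\Lambda v$. Its Plücker ratios are multiples of exponentials of $s^{d+1}$ and are rational, so they are constant. Hence $F$ is constant and $\Lambda$-invariant. Since the rates are distinct, it is a coordinate subspace.

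Write $F^{(n)}$ as the graph of a matrix $X_n\to0$ over this subspace. In block notation,

$$\frac{dX_n}{ds}=\varepsilon_n(Q_{21}+Q_{22}X_n-X_nQ_{11}-X_nQ_{12}X_n)+(s^d+o(1))(\Lambda_2X_n-X_n\Lambda_1).$$

Divide by the largest modulus among $\varepsilon_n$ and the scales of the entries of $X_n$. In the limit we get a rational matrix $X$ and a constant $c$, not both zero, with

$$X_{ij}'=c\,(Q_{21})_{ij}+s^d(\lambda_i-\lambda_j)X_{ij}.$$

A solution of this equation has no poles, so $X_{ij}$ is a polynomial. Comparing degrees gives $X=0$. Then $c\ne0$ and $Q_{21}=0$, contrary to the irreducibility of $Q$. ∎

### 4. MMPP|M|∞ model with catastrophes

Now let $b(t)=e^{-\mu t}$ and $\alpha=1$, and allow repeated rates. The stationary row vector $y(w)$ of PGFs by phase is entire and satisfies

$$\mu w\,y'=y\,(Q-\nu+w\Lambda)+\nu\pi,\qquad y(0)=\pi.\tag{4}$$

Its Taylor coefficients lie in $\pi\mathcal A$, so $y$ can be regarded as $V^*$-valued. The stationary PGF is $ye$.

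Let $\mathfrak g$ be the Lie algebra generated by $Q$ and $\Lambda$ on $V$. It acts irreducibly by Lemma 1. So it is a direct sum of simple ideals $\mathfrak s_i$ and possibly the scalars, and $V=\bigotimes V_i$ with $V_i$ an irreducible $\mathfrak s_i$-module. The components $Q_i,\Lambda_i$ of $Q,\Lambda$ generate $\mathfrak s_i$, so $\Lambda_i\ne0$. In every representation $\Lambda_i$ is diagonalizable with real eigenvalues.

**Theorem 4.** For every irreducible MMPP there is a finite set $\Delta\subset(0,\infty)$ with the following property. If $\mu\notin\{\delta/n:\delta\in\Delta,\ n\ge1\}$, then for every $\nu\ge0$ and $z_0\in(0,1)$ these statements are equivalent.

(i) The stationary PGF has a closed form in $z$.

(ii) The transient PGF at $z_0$ has a closed form in $t$.

(iii) Every $\mathfrak s_i$ has a non-trivial irreducible representation $U$ in which either

- (I) $\Lambda_i-c$ has rank one for some scalar $c$, or
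- (II) $\Lambda_i$ has rank two, and some invertible $R$ commutes with $Q_i$ and anticommutes with $\Lambda_i$.

For such $\mu$, steps 1–3 alone suffice only for Poisson input. Statement (iii) implies (i) and (ii) for every $\mu>0$.

Put $A=-Q$ and $L=-\Lambda$. For a representation $W$ of $\mathfrak g$, let $M_W$ be the system

$$\mu w\,v'=(A+wL)v.\tag{5}$$

Equation (1), taken on $V$ and written in the variable $(z_0-1)e^{-\mu t}$, is $M_V$. The homogeneous part of (4) is $M_{V^*}$, up to the factor $w^{-\nu/\mu}$. The proof needs four lemmas.

**Lemma 5.** Let $A,L$ be any operators on a space $W$, with $L$ diagonalizable. Let $A^0$ be the block diagonal part of $A$ for the eigenspaces of $L$. Suppose that no difference $\sigma-\tau$, with $\sigma\in\operatorname{spec}A^0$ and $\tau\in\operatorname{spec}A$, is a positive integer multiple of $\mu$. Then every line over $\mathbb C(w)$ invariant under (5) is spanned by a constant common eigenvector of $A$ and $L$.

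**Proof.** Span the line by a polynomial vector $v=v_0+\dots+v_nw^n$ without zeros, with $v_n\neq0$. Then $\mu wv'-(A+wL)v$ is $v$ times a polynomial of degree at most one, say $-\tau-cw$. The coefficients of $1$, $w^{n+1}$ and $w^n$ give

$$Av_0=\tau v_0,\qquad Lv_n=cv_n,\qquad n\mu v_n=(A-\tau)v_n+(L-c)v_{n-1}.$$

Projecting the last equation onto $\ker(L-c)$ gives $A^0v_n=(\tau+n\mu)v_n$. Hence $n=0$. ∎

Let $\Delta$ consist of the positive differences $\sigma-\tau$ for the following spaces:

- all exterior powers of $V$ and of the adjoint modules $\mathfrak s_i$;
- the spaces $\mathrm{End}\,U$ with the operators $X\mapsto AX-XA$ and $X\mapsto-LX-XL$, where $U$ is an irreducible $\mathfrak s_i$-module on which $\Lambda_i$ has three eigenvalues.

There are finitely many such $U$. Indeed, order the roots so that $\Lambda_i$ is dominant. The string of the highest root through the highest weight then has at most three elements, and this bounds the highest weight.

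In Lemmas 6–8 we assume that $\mu$ is as in Theorem 4. Fix $\mathfrak s=\mathfrak s_i$, and let $S$ be its adjoint group. Write $M_{\mathfrak s}$ as $\Phi'=a(w)\Phi$, with a fundamental matrix $\Phi$ taking values in $S$.

**Lemma 6.** The system $M_V$ is irreducible over $\mathbb C(w)$, and the Galois group of $M_{\mathfrak s}$ is $S$.

**Proof.** An invariant subspace gives an invariant line in an exterior power. By Lemma 5 the subspace is constant and $\mathfrak g$-invariant. So $M_V$ and $M_{\mathfrak s}$ are irreducible.

The group of $M_{\mathfrak s}$ lies in $S$, and its Lie algebra is an invariant subspace of $\mathfrak s$. The group is thus finite or equal to $S$. It is not finite, because $\operatorname{ad}\Lambda_i$ has a non-zero eigenvalue and so $\infty$ is an irregular singularity. ∎

**Lemma 7.** If the PGF in (i) or (ii) lies in a tower over $\mathbb C(w)$, so do the entries of $\Phi$. There is then a step $K\subset K'$ of type 4, with non-commutative group, such that $\Phi$ has group $S$ over $K$ and has entries in $K'$.

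**Proof.** In case (ii) we may take $\nu=0$, by (2). In both cases the PGF is $\ell(y)$, where $\ell\ne0$ is a constant linear form and $y$ solves a system with irreducible homogeneous part. The solution $y$ is not rational. In (i) this is because the PGF is entire and not a polynomial, and in (ii) it follows from irreducibility.

Let $E$ be the PV field generated by $y$ and all homogeneous solutions. Its group $G$ maps onto $S$. By (T), each $G_j$ maps onto $S$ or to $1$. Suppose that all of them map onto $S$.

If two normal subgroups map onto $S$, so does their intersection, since it contains their commutator. So $G_j$ has a smallest closed normal subgroup $N_j$ mapping onto $S$. By uniqueness, $G_j$ normalizes $N_{j+1}$, whence $N_j\subset N_{j+1}$. Thus $N_0\subset G_n$ fixes $\ell(y)$. Being normal in $G$, it fixes all conjugates of $\ell(y)$.

The differences $\gamma y-y$, $\gamma\in G$, span a non-zero invariant space of homogeneous solutions, hence all of them. The map $v\mapsto\ell(v)$ is injective on this space, again by irreducibility. So $N_0$ fixes every homogeneous solution and maps trivially to $S$, a contradiction.

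Take the first step at which the image becomes trivial. By (T) its group has the quotient $S$, so it is not of type 1, 2 or 3. ∎

The next lemma shows that composing functions gives no advantage. Let $\bar k$ be the algebraic closure of $\mathbb C(w)$.

**Lemma 8.** In Lemma 7 write $K'=K(Z)$, where $Z$ is a fundamental matrix of (3) evaluated at $\varphi\in K$. Then $\varphi\in\bar k$, and $\Phi$ has entries in $\bar k(Z)$.

**Proof.** Let $H$ be the identity component of the Galois group of (3), with Lie algebra $\mathfrak h$. After a finite extension of $K$ and a gauge transformation algebraic in $\varphi$, we may assume [10, §1.4] that

$$dZ/d\varphi=h(\varphi)Z,$$

where $h$ is algebraic with values in $\mathfrak h$, and $Z$ is a generic point of $H$ over $\overline{\mathbb C(\varphi)}$.

In the Kähler differentials of $K'$ over $\mathbb C$ put

$$\omega_\Phi=\Phi^{-1}(d\Phi-a\Phi\,dw),\qquad\omega_Z=Z^{-1}(dZ-hZ\,d\varphi).$$

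The form $\omega=(\omega_\Phi,\omega_Z)$ has values in $\mathfrak s\oplus\mathfrak h$. It vanishes on the derivation $\partial=d/dw$, and direct differentiation gives $d\omega=-\omega\wedge\omega$. Hence its Lie derivative $\mathcal L\omega$ along $\partial$ is zero.

Let $\mathfrak u\subset\mathfrak s\oplus\mathfrak h$ be the smallest subspace in which $\omega$ takes values. The components of $\omega$ in a basis of $\mathfrak u$ are independent over $\mathbb C$. They are killed by $\mathcal L$, so they are independent over $K'$. The equation for $d\omega$ then shows that $\mathfrak u$ is a subalgebra. It projects onto both summands, because $\Phi$ and $Z$ are generic points of $S$ and $H$.

*We claim that $\mathfrak u\ne\mathfrak s\oplus\mathfrak h$.* Let $\Omega_K^0$ be the space of differentials of $K$ vanishing on $\partial$. It has a basis in which $\mathcal L$ is strictly triangular, as we see by induction along the tower:

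- an algebraic step adds no differentials;
- a primitive $u$ of $v$ adds $du-v\,dw$, whose Lie derivative $dv-v'\,dw$ comes from the previous field;
- a hypergeometric step adds the entries of a form like $\omega_Z$, which $\mathcal L$ kills.

Consequently $J=\mathrm{Gal}(K'/K)\subset H$ acts unipotently on the kernel of $\mathcal L$ in $K'\otimes\Omega_K^0$.

The action on $\Phi$ gives a surjection $\rho:J\to S$. Choose a semisimple $x\in J$ with $\rho(x)\ne1$. Extend $d\rho$ to a linear map $p_0:\mathfrak h\to\mathfrak s$ equivariant under $x$. The derivations of $K'$ over $K$ are spanned by $\mathrm{Lie}\,J$, and $\eta=\omega_\Phi-p_0(\omega_Z)$ vanishes on them. So the components of $\eta$ lie in $K'\otimes\Omega^0_K$ and are killed by $\mathcal L$.

Now $x$ acts on $\eta$ by the semisimple operator $\mathrm{Ad}\,\rho(x)^{-1}$. It also acts unipotently, so it fixes $\eta$. If $\mathfrak u=\mathfrak s\oplus\mathfrak h$, the components of $\eta$ would be independent, which forces $\rho(x)=1$. This proves the claim.

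Since $\mathfrak s$ is simple, $\mathfrak u$ is therefore the graph of a surjective homomorphism $p:\mathfrak h\to\mathfrak s$. The adjoint action of $H$ on $\mathfrak h/\ker p$ integrates it to a homomorphism $\Pi:H\to S$. As $\omega_\Phi=p(\omega_Z)$, the matrix $g=\Phi\,\Pi(Z)^{-1}$ satisfies

$$dg=ag\,dw-g\,p(h)\,d\varphi .$$

Hence $g$ is algebraic over $\mathbb C(w,\varphi)$. If $w$ and $\varphi$ were algebraically independent, fixing a generic value of $\varphi$ would give an algebraic fundamental matrix of $M_{\mathfrak s}$, contrary to Lemma 6. So $\varphi$ and $g$ are algebraic over $\mathbb C(w)$. ∎

**Proof of Theorem 4.** *Necessity.* Assume (i) or (ii). If the input is not Poisson, there is at least one ideal $\mathfrak s$, and Lemma 7 shows that steps 1–3 do not suffice.

Let $\mathcal H$ be the pullback of (3) by $\varphi$. By Lemma 8, $S$ is a quotient of its Galois group $H$ over $\bar k$, hence of the reductive quotient of $H$. That quotient acts faithfully on the sum of the composition factors. So $\mathfrak s$, an ideal of its Lie algebra, acts non-trivially on some factor. This factor has the form $U\otimes U'$, where $U$ is a non-trivial irreducible $\mathfrak s$-module and $U'$ is a module for the complementary ideal. The solutions of $M_U$ are algebraic over $\bar k(\Phi)$. By the Galois correspondence, $\mathcal H$ has a composition factor $M_U\otimes M'$ over $\bar k$.

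Embed $\bar k$ in the field $\mathcal K$ of convergent Puiseux series at $w=\infty$. The *exponents* of a system are the functions, taken modulo $O(1)$, whose exponentials occur in its formal solutions. Exponents add under tensor products. Those of $M_U$ are $\beta w/\mu$, where $\beta$ runs over the real eigenvalues of $L$ on $U$, with multiplicity. At least two of them differ.

So $\mathcal H$ is irregular. After replacing $x$ by $1/x$ if necessary, we have $d=\deg p-\deg q>0$ in (3), and $\varphi\to\infty$. The exponents of $\mathcal H$ are then $0$, repeated $\deg q$ times, and $\zeta\psi$ for $\zeta^d=1$, once each, where $\psi$ is a constant multiple of $\varphi^{1/d}$ [14, Ch. 3].

Subtracting two exponents gives $\psi=\kappa w+O(1)$ with $\kappa\ne0$. Every exponent of $M'$ therefore has the form $cw$. The numbers $\beta/\mu+c$ lie on a horizontal line and belong to $\{0\}\cup\{\zeta\kappa\}$, and the non-zero ones are simple. A line meets a circle at most twice, so there are two or three distinct values. If there are two, one of them is simple, and (I) holds.

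If there are three, they are $-\kappa',0,\kappa'$, and $d$ is even. Since $L$ is traceless on $U$, it has rank two and $c=0$. Since $\kappa'$ is simple, $M'$ has rank one. It remains to construct $R$.

Written in the variable $\psi$, equation (3) is a system whose coefficients are holomorphic at $\psi=\infty$. Transport along the bounded segment from $\kappa w$ to $\psi(w)$ is therefore an invertible matrix over $\mathcal K$. So over $\mathcal K$ the system $\mathcal H$ is isomorphic to the pullback of (3) by a multiple of $w^d$. This pullback is invariant under $w\mapsto-w$.

For a system of the form (5), the Galois group over $\mathcal K$ is the identity component of the group over $\mathbb C(w)$. Indeed, an element of the PV field that is meromorphic at $\infty$ is single-valued on $\mathbb C^*$, and is rational because $0$ is a regular singularity. In particular, $M_U$ remains irreducible over $\mathcal K$.

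Thus $M_U\otimes M'$ is the only composition factor of $\mathcal H$ over $\mathcal K$ with the exponent $\kappa'w$. Its image under $w\mapsto-w$ is also a composition factor with this exponent, so the two are isomorphic. Let $M_U^-$ be (5) on $U$ with $-L$ in place of $L$. We obtain an invariant line in $\mathrm{Hom}(M_U,M_U^-)$ over $\mathcal K$, spanned by an invertible matrix.

The identity component of the Galois group of $M_U\oplus M_U^-$ is semisimple and acts irreducibly on both summands. So it fixes this line pointwise, and by Schur's lemma the line is unique. The line is therefore invariant under the whole group, that is, defined over $\mathbb C(w)$.

Lemma 5 gives a constant invertible $R$ with $AR-RA=\tau R$ and $LR+RL=c'R$. Multiplying by $R^{-1}$ and taking traces gives $\tau=c'=0$. This is (II).

*Sufficiency.* Let $\mu>0$ be arbitrary and put $\vartheta=\mu w\,d/dw$. First let $L=u\ell$ have rank one, and put $v_*=\ell(v)$. Applying the adjugate matrix to $(\vartheta-A)v=wuv_*$ gives

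$$\det(\vartheta-A)\,v_*=w\,q(\vartheta+\mu)\,v_*,\qquad q(s)=\ell\,\mathrm{adj}(s-A)\,u .$$

This is an equation (3), or an Euler equation if $q=0$. The vector $v$ follows from $v_*$ by quadratures. Removing a scalar exponential reduces case (I) to this one.

In case (II) we may take $R^2=1$ by Schur's lemma. Write $v=v_++wv_-$ along the eigenspaces of $R$, and put $x=w^2$. Then

$$2\mu x\frac{dv_+}{dx}=Av_++xLv_-,\qquad 2\mu x\frac{dv_-}{dx}=(A-\mu)v_-+Lv_+ .$$

Both off-diagonal blocks of $L$ have rank one, since $L$ has rank two and is not nilpotent. So the coefficient of $x$ has rank one, and the first case applies.

The solutions of $M_{V_i}$ are algebraic over those of $M_U$. A fundamental matrix of $M_V$ is the tensor product of those of the $M_{V_i}$, times a power of $w$ and an exponential. This gives (ii), and variation of constants in (4) gives (i). ∎

### 5. Solvable arrival processes

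Call a three-phase MMPP *symmetric* if its rates are $\lambda,\lambda+\kappa,\lambda+2\kappa$ and its generator is invariant under exchanging the first and third phases.

**Theorem 5.** Let $\lambda_1,\dots,\lambda_m$ be distinct. Then condition (iii) holds if and only if the input is, in law, a superposition of independent Poisson processes, two-phase MMPPs and symmetric three-phase MMPPs.

**Proof.** For such a superposition, (5) on the product of the phase spaces is a tensor product of systems solved in the sufficiency proof. So (i) holds for every $\mu$, and Theorem 4 gives (iii).

Conversely, assume (iii). Subspaces invariant under $\Lambda$ are coordinate subspaces, so $V=\mathbb C^m=\bigotimes V_i$. Each $\Lambda_i$ has simple spectrum on $V_i$, so no root of $\mathfrak s_i$ vanishes on it.

By (iii) the values of the positive roots lie in $\{\kappa\}$ in case (I), and in $\{\kappa,2\kappa\}$ in case (II). So the highest root has height at most two. Hence either $\mathfrak s_i=\mathfrak{sl}_2$, or $\mathfrak s_i=\mathfrak{sl}_3$ in case (II), with both simple roots $\alpha_1,\alpha_2$ taking the value $\kappa$.

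In the latter case $\dim U=3$, because $\Lambda_i$ has only three eigenvalues on $U$. Let $V_i$ have highest weight $\chi=(n_1,n_2)$. If $n_1,n_2\ge1$, the weights $\chi-\alpha_1$ and $\chi-\alpha_2$ give equal eigenvalues. If $n_1\ge2$, so do $\chi-2\alpha_1$ and $\chi-\alpha_1-\alpha_2$, and similarly if $n_2\geq2$. Hence $V_i$ is $U$ or $U^*$, and it carries an operator $R$ as in (II).

Zero is a simple eigenvalue of $Q$, so $e=\bigotimes e_i$ with $Q_ie_i=\tau_ie_i$. Scale the eigenvectors of $\Lambda_i$ so that their sum is $e_i$. Their tensor products lie on the coordinate axes and sum to $e$, so they are the coordinate vectors. Thus $Q$ is the Kronecker sum of the matrices $Q_i-\tau_i$. These have zero row sums, and their off-diagonal entries are entries of $Q$. So the phase is a vector of independent irreducible Markov chains, and the arrival rate is a sum of functions of them. These functions can be taken non-negative.

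For $\mathfrak{sl}_3$, the operator $R$ reverses the three axes and preserves the line of $e_i$. It is therefore a multiple of the exchange of the outer phases, and the source is symmetric.

For $\mathfrak{sl}_2$ we have $V_i=\mathrm{Sym}^n\mathbb C^2$. The eigenvalue $\tau_i$ has strictly the largest real part, so $e_i=(x+y)^n$ for a suitable eigenbasis $x,y$ of $\Lambda_i$ in $\mathbb C^2$. In the basis $\binom njx^{n-j}y^j$, the chain moves from $j$ to $j+1$ at rate $(n-j)q_+$ and to $j-1$ at rate $jq_-$, for constants $q_\pm$. Its arrival rate is affine in $j$. This is a superposition of $n$ identical two-phase sources. ∎

**Remark.** Repeated rates allow further solvable models. Let $T$ be an irreducible birth–death generator on $n$ sites, let $E$ be the diagonal projection on one site, and let $1\le j<n$. The action of $T$ as a derivation on $\wedge^j\mathbb C^n$ is irreducible and has non-negative off-diagonal entries. Subtract its Perron root and conjugate by its Perron vector. The result is the generator of $j$ non-colliding walkers. Let customers arrive at rate $\lambda$ while the chosen site is occupied. Up to a power of $w$, system (5) is the $j$-th exterior power of the rank one system for $(T,\lambda E)$. So this source, with $\binom{n-1}{j-1}$ active and $\binom{n-1}{j}$ inactive phases, has a closed form for all $\mu$ and $\nu$.

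**Remark.** Exceptional service rates do occur. Let all off-diagonal entries of $Q$ equal $q$, and let $\nu=0$ and $\mu=q/n$. The stationary PGF is then $\mathsf E\exp(w\sum\lambda_iX_i/\mu)$, where $X$ has the Dirichlet$(n,\dots,n)$ law [7]. This function is elementary for all rates $\lambda_i$.

### Conclusion

The explicit M|G|∞ formula extends by quadratures to all service laws only when the Markovian input is compound Poisson. When the Perron root is not a polynomial, it fails at almost all speeds for every service law with a non-constant analytic piece. For exponential service and MMPP input, Theorems 4 and 5 give the complete list of models solvable by hypergeometric functions, outside a discrete set of service rates.

Four cases are not classified here: particular service laws when the input is not compound Poisson but has a polynomial Perron root; hypergeometric formulas for non-exponential service; the exceptional service rates; and catastrophes driven by a general semi-Markov environment.
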